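# The Wiener disorder problem with arbitrary shocks: a capacity law and the least favorable shock sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Wiener process acquires a known drift at one of a sequence of observed shocks. The shock times form an arbitrary locally finite set, independent of the noise, and are revealed as they occur. We determine the asymptotic trade-off between false alarms and Pollak's worst-case conditional delay, uniformly over all such sets. Let $\log K(t)$ be the Shannon capacity of the channel whose input is one of the shock times in $[0,t]$ and whose output is the observed path. When the Kullback–Leibler rate is normalized to one, the least cumulative false alarm hazard compatible with delay $d$ is $(1+o(1))e^{-d}K(t)$ as $d\to\infty$, up to a time shift of $d^3$. One rule, which uses no model for the shocks, attains this for all $t$ and all shock sets.

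We then prove that, at a given shock rate, the growth rate of $K(t)$ is largest for equally spaced shocks, and is strictly smaller for every other stationary ergodic shock process. These results give the minimax delay up to $o(1)$ for almost every realization of any stationary ergodic shock process of finite positive rate, and also when only the rate is known. Equal spacing is least favorable in the Bayesian problem too, in the limit of small damage probability.

*AMS subject classifications.* Primary 62L10; secondary 62L15, 60G40, 94A17.

*Key words.* Sequential change detection, observable shocks, minimax delay, channel capacity, Schrödinger bridge.

## 1. Introduction

Let $X$ be a Wiener process that is monitored from time zero, and let $S=\{T_1<T_2<\cdots\}$ be the times of external shocks, each seen when it occurs. One of the shocks may give $X$ a known drift $\mu\ne0$. The observer is not told which one, and has to raise an alarm soon after it while seldom raising one before. We choose the unit of time so that $\mu^2/2=1$.

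When the change may occur at any time, this is the problem of Shiryaev [16]. Pollak [12] proposed to minimize the largest conditional expected delay, subject to a mean time of at least $\gamma$ to a false alarm. He solved that problem up to $o(1)$ in discrete time; see [17] for recent nonasymptotic work. For the Wiener process, the minimax delay is

$$\log\gamma-1-C_E+o(1),\tag{1.1}$$

where $C_E$ is Euler's constant; see [2] and [13].

The model with observable shocks is due to Moustakides [11], who solved it for an extension of Lorden's criterion. Sezer [14] solved its Bayesian version and showed numerically that seeing the shocks can help a great deal. Both solutions assume Poisson shocks and rely on their lack of memory. The motivating examples, earthquakes and financial announcements, tend instead to come in clusters or on a schedule.

This leaves two questions. Which feature of a shock sequence determines how well the change can be detected? And which sequence of a given rate is the hardest? First-order theory, such as [1], cannot answer them for stationary shocks, because the shock pattern enters the delay only through the constant term.

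Our answer to the first question is a channel capacity. Regard the choice of a change time in $S\cap[0,t]$ as an input and the path of $X$ as the output, and let $K_S(t)$ be the exponential of the capacity. This is an effective number of shocks: distant shocks count separately, while a tight cluster counts about once. In Theorem 3.1 we construct a rule $\tau_d$ with delay at most $d$, and compare it with every rule $\tau$ of delay at most $d$. In the absence of a change,

$$\mathbb P_\infty\{\tau_d>t\}\ge e^{-(1+\varepsilon_d)e^{-d}K_S(t)},\qquad 
\mathbb P_\infty\{\tau\ge t+d^3\}\le e^{-(1-\varepsilon_d)e^{-d}K_S(t)}.$$

These bounds hold for all large $d$, all $S$ and all $t$, with $\varepsilon_d=O(\log d/d)$ independent of $S$ and $t$. The competitor may know all future shocks, whereas $\tau_d$ sees only past ones. The comparison covers the whole distribution of the false alarm time, and it needs no stationarity.

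Our answer to the second question is equal spacing. Theorem 4.1 bounds the capacity of an arbitrary finite set in terms of its gaps, and the bound is sharp, up to an additive constant in $K$, for equal gaps. For stationary ergodic shocks of rate $\lambda\in(0,\infty)$, it follows that $K_S(t)/t$ converges almost surely to a constant $\kappa$. The minimax delay is then

$$\log(\kappa\gamma)+o(1),\qquad\text{and}\qquad \kappa\le\lambda e^{-H(1/\lambda)},$$

where $H$ is the explicit Gaussian expectation (4.1). Equality holds only for periodic shocks. We also obtain the corresponding comparison in the Bayesian variational problem of [14], when the damage probability tends to zero. The optimality statements for detection rules are asymptotic; we do not claim exact optimality at a finite delay.

Several ingredients come from earlier work.

- Building a detection rule from one-sided tests goes back to Lorden [10]. Nearly minimax mixture tests for finitely many alternatives were found by Fellouris and Tartakovsky [6]. Their alternatives separate as data accumulate, whereas ours remain mutually absolutely continuous, which is why a capacity appears.
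- The equalizing property of a capacity-achieving prior is the redundancy–capacity theorem [8].
- Factoring a mixture likelihood ratio into one likelihood ratio and a local term is a device of Yakir and Pollak [18].
- Section 4 uses the product form and the conserved energy of a Schrödinger bridge (see [3]), together with the Donsker–Varadhan cost of holding a distribution fixed [4]. We prove directly what we need.

Section 2 states the problem and establishes the basic properties of the capacity. Section 3 proves the capacity law, and Section 4 proves the extremal property of equal spacing. Section 5 applies them under constraints on false alarms. One derivation is deferred to the Appendix.

## 2. Problem description

Under $\mathbb P_\theta$, $\theta\in[0,\infty]$, let $X_t=W_t+\sqrt2\,(t-\theta)^+$, where $W$ is a standard Wiener process. Let $\mathcal F_t$ be generated by $X_s$, $s\le t$, and an independent variable used for randomization. Put

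$$L_t:=\exp\{\sqrt2X_t-t\}.$$

Then $\log L$ is a Brownian motion with variance parameter $2$, whose drift is $-1$ before $\theta$ and $+1$ afterwards. For $t\ge\theta$, the density of $\mathbb P_\theta$ with respect to $\mathbb P_\infty$ on $\mathcal F_t$ is $L_t/L_\theta$. We will often use

$$\mathbb E_\infty L_t^a=e^{a(a-1)t},\qquad \mathbb E_\infty L_t\log L_t=t.\tag{2.1}$$

A *shock set* is a locally finite set $S\subset[0,\infty)$, and $N_t:=|S\cap[0,t]|$. We treat $S$ as fixed. Random shocks independent of $W$ are covered by conditioning on them.

A *rule* is an $(\mathcal F_t)$-stopping time, which may depend on all of $S$. It is *causal* if the event $\{\tau\le t\}$ depends on $S$ only through $S\cap[0,t]$. Its delay is

$$D_S(\tau):=\sup_{\theta\in S}\mathbb E_\theta[\tau-\theta\mid\tau\ge\theta],\tag{2.2}$$

where a term conditioned on a null event is read as zero. Note that $\mathbb P_\theta\{\tau\ge\theta\}=\mathbb P_\infty\{\tau\ge\theta\}$.

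Let $B$ be a finite set of times. For nonnegative weights $a$ on $B$, define

$$Z_\theta(a):=\sum_{\eta\in B}a_\eta\frac{L_\theta}{L_\eta},\qquad\theta\in B.$$

This is the density of $\sum_\eta a_\eta\mathbb P_\eta$ with respect to $\mathbb P_\theta$. If $\Theta$ has distribution $q$ on $B$, the mutual information between $\Theta$ and $X$ is therefore

$$I(q)=-\sum_{\theta\in B}q_\theta\,\mathbb E_\theta\log Z_\theta(q).$$

We set

$$K(B):=\exp\max_qI(q),\qquad K(\varnothing):=0,\qquad K_S(t):=K(S\cap[0,t]).\tag{2.3}$$

The function $K$ is monotone and translation invariant, and $1\le K(B)\le|B|$ for nonempty $B$.

The function $I$ is strictly concave in $q$, and jointly continuous in $q$ and the points of $B$. Its maximizer $q^B$ is thus unique and depends measurably on $B$. By the redundancy–capacity theorem [8], the relative entropy of each $\mathbb P_\theta$, $\theta\in B$, with respect to $\sum_\eta q^B_\eta\mathbb P_\eta$ is at most $\log K(B)$. In terms of the weights $a^B:=K(B)q^B$, this says that

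$$\sum_{\theta\in B}a^B_\theta=K(B),\qquad \mathbb E_\theta\log Z_\theta(a^B)\ge0\quad\text{for all }\theta\in B.\tag{2.4}$$

Parts (b) and (c) of the next lemma are an approximate form of Shannon's formula for a sum of channels [15].

**Lemma 2.1.**

*(a) If $B$ lies in an interval of length $w$, then $K(B)\le6(w+1)$. Moreover, for every distribution $q$ on $B$,*

$$\sum_\theta q_\theta\,\mathbb E_\theta[1/Z_\theta(q)]\le6(w+1).$$

*(b) $K(B_1\cup\dots\cup B_k)\le\sum_jK(B_j)$.*

*(c) If $\min B_{j+1}-\max B_j\ge r>0$ for all $j$, then*

$$\sum_jK(B_j)\le\coth(r/8)\,K(B_1\cup\dots\cup B_k).$$

*(d) For every $r>0$, $\ \sum_{k\ge0}K\big(B\cap[kr,(k+1)r)\big)\le2\coth(r/8)\,K(B)$.*

*Proof.* (a) Put $\ell_\theta=L_{\max B}/L_\theta$. A change of measure and a time reversal give

$$\sum_\theta q_\theta\mathbb E_\theta[1/Z_\theta(q)]
=\mathbb E_\infty\frac{\sum_\theta q_\theta\ell_\theta^2}{\sum_\theta q_\theta\ell_\theta}
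\le\mathbb E_\infty\max_\theta\ell_\theta\le\mathbb E_\infty\max_{t\le w}L_t.$$

By Doob's inequality and (2.1), the maximum of $L$ over any unit interval has mean at most $2e<6$. This proves the second claim, and Jensen's inequality gives the first.

(b) We may take the sets to be disjoint. Let $J$ be the index of the set containing $\Theta$, and write $\operatorname{Ent}$ for entropy. The chain rule gives

$$I(\Theta;X)=\operatorname{Ent}(J)-\operatorname{Ent}(J\mid X)+\sum_j\mathbb P\{J=j\}\,I(\Theta;X\mid J=j).\tag{2.5}$$

The right side is at most $\sum_j\mathbb P\{J=j\}\log\big(K(B_j)/\mathbb P\{J=j\}\big)\le\log\sum_jK(B_j)$.

(c) Take $\mathbb P\{J=j\}$ proportional to $K(B_j)$, and use $q^{B_j}$ within $B_j$. Then (2.5) equals $\log\sum_jK(B_j)-\operatorname{Ent}(J\mid X)$.

Let $y_i$ be the increment of $\log L$ over $[\max B_i,\max B_i+r]$, and put $U_j=-\sum_{i<j}y_i$. Given $J=j$, the difference $U_i-U_j$ is normal with mean $-r|i-j|$ and variance $2r|i-j|$. We bound the conditional entropy by the logarithmic loss of the probabilities proportional to $e^{U_i/2}$:

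$$\operatorname{Ent}(J\mid X)\le\mathbb E\log\sum_ie^{(U_i-U_J)/2}
\le\log\Big(1+2\sum_{m\ge1}e^{-rm/4}\Big)=\log\coth(r/8).$$

(d) Apply (c) separately to the even and the odd values of $k$. ∎

## 3. The capacity law and an asymptotically optimal rule

Throughout this section, $d$ exceeds a sufficiently large absolute constant, and all $O(\cdot)$ bounds have absolute constants.

### 3.1. Constructing the rule

Put

$$r=8\log d,\qquad m=\lfloor d/(16r)\rfloor,\qquad s_j=jmr,\qquad b=e^{d-1/d}.$$

For $j\ge1$, divide $[s_{j-1},s_j)$ into $m$ half-open cells of length $r$. Let $[c_j,c_j+r)$ be the first of these cells whose shocks have the smallest value of $K$. With $c_0=0$, define the blocks

$$B_j:=S\cap[c_{j-1},c_j).$$

They partition $S$. The block $B_j$ is known at time $s_j$ and lies in $[s_j-d/8,s_j)$. In particular, $K(B_j)\le d$ by Lemma 2.1(a).

For each block we run a one-sided test:

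$$R^j_t:=\sum_{\theta\in B_j}a^{B_j}_\theta\frac{L_t}{L_\theta}\quad(t\ge c_j),\qquad
\sigma_j:=\inf\{t\ge s_j:R^j_t\ge b\},\qquad\tau_d:=\inf_j\sigma_j.\tag{3.1}$$

The rule $\tau_d$ is causal and nonrandomized. It assigns a weight to a shock only after the neighboring shocks have been seen.

Under $\mathbb P_\infty$, each $R^j$ is a nonnegative martingale with mean $K(B_j)$. It is also nondecreasing in the increments of $X$. Harris's inequality [7] states that decreasing events of independent variables are positively correlated. Approximating on finite time grids, we obtain the following property.

**(P)** Under $\mathbb P_\infty$, any two finite intersections of events of the form $\{R^j_t<b\text{ for all }t\text{ in a given bounded interval}\}$ are positively correlated.

**Lemma 3.1.** *For all $S$ and $t$,*

$$\mathbb P_\infty\{\tau_d>t\}\ge\exp\{-(1+O(\log d/d))\,e^{-d}K_S(t)\}.$$

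*Proof.* Let $s_n\le t<s_{n+1}$. Only the first $n$ tests can stop by time $t$. By (P) and the maximal inequality,

$$\mathbb P_\infty\{\tau_d>t\}\ge\prod_{j\le n}\big(1-K(B_j)/b\big).\tag{3.2}$$

Remove the selected cells from $B_1,\dots,B_n$. The remaining sets are separated by at least $r$, so their values of $K$ sum to at most $\coth(r/8)K_S(t)$.

Each selected cell has the smallest value among $m$ cells. By Lemma 2.1(d), the removed cells therefore contribute at most $(2/m)\coth(r/8)K_S(t)$. Subadditivity gives

$$\sum_{j\le n}K(B_j)\le(1+2/m)\coth(\log d)\,K_S(t).$$

Since $K(B_j)/b\le d/b$, the claim follows from (3.2). ∎

**Lemma 3.2.** *For all $S$, $D_S(\tau_d)\le d$.*

*Proof.* Fix $\theta\in B_j$, and write $c=c_{j-1}$, $s=s_j$ and $R=R^j$.

Since $R_s=Z_\theta(a^{B_j})L_s/L_\theta$, (2.4) gives $\mathbb E_\theta\log R_s\ge s-\theta$. By (2.1) and the Cauchy–Schwarz inequality, $\mathbb E_\theta R_s\le de^{d/4}$. After time $s$, the process $\log R$ is a Brownian motion with drift one. Hence

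$$\begin{aligned}
\mathbb E_\theta(\sigma_j-\theta)&=s-\theta+\mathbb E_\theta\big(\log(b/R_s)\big)^+\\
&\le s-\theta+\log b-\mathbb E_\theta\log R_s+\mathbb E_\theta R_s/b\\
&\le d-1/d+O(de^{-3d/4}).
\end{aligned}\tag{3.3}$$

The time $\sigma_j$ depends only on the increments of $X$ after $c$. Therefore

$$\mathbb E_\theta(\tau_d-\theta)^+\le\mathbb P_\infty\{\tau_d\ge c\}\,\mathbb E_\theta(\sigma_j-\theta).\tag{3.4}$$

It remains to compare survival to $c$ with survival to $\theta$. Let $G$ be the event that $R^i_t<b$ for all $i<j$ and $t\in[c,\theta]$. By the maximal inequality and (2.1),

$$\begin{aligned}
\mathbb P_\infty(G^c)&\le\sum_{i<j}\mathbb E_\infty\min\{1,R^i_c/b\}
\le b^{-1/2}\sum_{i<j}\mathbb E_\infty(R^i_c)^{1/2}\\
&\le(d/b)^{1/2}\sum_{1\le i<j}e^{-(c-c_i)/4}=O(d^{1/2}e^{-d/2}).
\end{aligned}$$

The last step holds because $c_1,c_2,\dots$ are distinct multiples of $r$.

No test with index $i\ge j$ can stop before $\theta$, so $\{\tau_d\ge c\}\cap G\subset\{\tau_d\ge\theta\}$. By (P),

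$$\mathbb P_\infty\{\tau_d\ge\theta\}\ge\mathbb P_\infty\{\tau_d\ge c\}\,\mathbb P_\infty(G).$$

Together with (3.3) and (3.4), this proves the lemma for large $d$. ∎

### 3.2. A bound for all rules

**Lemma 3.3.** *Suppose that $D_S(\tau)\le d$. Let $B\subset S$ be nonempty with diameter at most $d^4$, and put $s=\min B$ and $s'=\max B+d^3$. If $\mathbb P_\infty\{\tau\ge s\}>0$, then*

$$h:=\mathbb P_\infty\{\tau<s'\mid\tau\ge s\}\ge(1-O(\log d/d))\,e^{-d}K(B).$$

*Proof.* Lemma 2.1(a) gives $e^{-d}K(B)\le d^{-2}$, so we may assume that $h\le d^{-2}$.

Put $q=q^B$. Under a measure $\overline{\mathbb P}$, draw $\Theta$ from $q$ and then draw the observations from $\mathbb P_\Theta(\,\cdot\mid\tau\ge s)$. The conditioning does not affect the increments after $s$, and $\overline{\mathbb E}(\tau-\Theta)^+\le d$. Define

$$G=\{\Theta\le\tau<s'\},\qquad\sigma=(\tau\vee\Theta)\wedge s',\qquad
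V=\log\frac{L_\sigma}{L_\Theta}+\log Z_\Theta(q).$$

Wald's identity and Markov's inequality give

$$\overline{\mathbb E}V\le y:=d-\log K(B),\qquad
\overline{\mathbb P}(G^c)\le h+d/d^3\le2d^{-2}.\tag{3.5}$$

The variable $-\inf_{t\ge\Theta}\log(L_t/L_\Theta)$ is standard exponential. By Lemma 2.1(a), $\overline{\mathbb P}\{-\log Z_\Theta(q)>x\}\le6(d^4+1)e^{-x}$. Consequently, $\|V^-\|_2=O(\log d)$.

Let $R_\tau=\sum_{\eta\in B,\,\eta\le\tau}q_\eta L_\tau/L_\eta$. On $G$ we have $R_\tau\le e^V$. Changing measure at $\tau$, we obtain

$$\overline{\mathbb E}[e^{-V};G]\le\overline{\mathbb E}[1/R_\tau;G]
=\mathbb P_\infty\{\tau<s',\,R_\tau>0\mid\tau\ge s\}\le h.$$

Now use $e^{y-V}\ge1+y-V$, together with (3.5) and $y\le d$:

$$e^yh\ge\overline{\mathbb E}[1+y-V;G]
\ge1-(1+d)\overline{\mathbb P}(G^c)-\overline{\mathbb P}(G^c)^{1/2}\|V^-\|_2
\ge 1-O(\log d/d).\qquad∎$$

**Theorem 3.1.** *There are absolute constants $C$ and $d_0$ with the following property. Let $d\ge d_0$ and $\varepsilon_d=C\log d/d$. For every shock set $S$ and every $t\ge0$:*

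*(a) The causal rule (3.1) satisfies $D_S(\tau_d)\le d$ and*

$$\mathbb P_\infty\{\tau_d>t\}\ge\exp\{-(1+\varepsilon_d)e^{-d}K_S(t)\}.$$

*(b) Every rule $\tau$ with $D_S(\tau)\le d$, causal or not, satisfies*

$$\mathbb P_\infty\{\tau\ge t+d^3\}\le\exp\{-(1-\varepsilon_d)e^{-d}K_S(t)\}.$$

*Proof.* Part (a) is Lemmas 3.1 and 3.2.

For (b), cut $S\cap[0,t]$ into cells of length $d^3$. By Lemma 2.1(d), their values of $K$ sum to at most $3K_S(t)$. With $n=\lfloor d\rfloor$, the cells in some residue class modulo $n$ contribute at most $3K_S(t)/n$. Delete those cells.

The remaining shocks form groups $B'_1,\dots,B'_k$, each of diameter at most $d^4$, separated by at least $d^3$. By subadditivity,

$$\sum_iK(B'_i)\ge(1-3/n)K_S(t).$$

The intervals $[\min B'_i,\max B'_i+d^3)$ are disjoint and end by time $t+d^3$. If $\mathbb P_\infty\{\tau\ge t+d^3\}=0$, there is nothing to prove. Otherwise, Lemma 3.3 bounds from below the conditional probability $h_i$ of stopping in the $i$th interval, and

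$$\mathbb P_\infty\{\tau\ge t+d^3\}\le\prod_i(1-h_i)\le\exp\Big\{-\sum_ih_i\Big\}.$$

This gives (b). ∎

**Remark 3.1.** Let $d$ be large, $D_S(\tau)\le d$ and $d'=d+3\varepsilon_d$. Under $\mathbb P_\infty$, the time $\tau_{d'}+d^3$ is then stochastically at least as large as $\tau$. In this sense, advance knowledge of all the shocks is worth a vanishing amount of delay.

## 4. The least favorable shocks

Fix $g>0$. Unmarked expectations in this section are taken under $\mathbb P_\infty$. Let $\xi:=\sum_{k\ge1}L_{kg}$, let $\xi'$ be an independent copy, and define

$$H=H(g):=\mathbb E\log(1+\xi+\xi').\tag{4.1}$$

By (2.1), $\mathbb E\xi^{3/4}\le\sum_ke^{-3kg/16}<\infty$, so $H$ is finite.

We must compare equal gaps and equal weights with arbitrary gaps and arbitrary weights. We first write the mutual information as a sum of contributions from the individual shocks. Put

$$j(R,a):=(R+a)\log(R+a)-R\log R.$$

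**Lemma 4.1.** *Let $q$ be a distribution on $t_1<\dots<t_n$. Let $a=Mq$ with $M>0$, and put $R_t=\sum_{t_i\le t}a_iL_t/L_{t_i}$. Then*

$$M\log M-MI(q)=\sum_ia_i\,\mathbb E_{t_i}\log Z_{t_i}(a)=\sum_i\mathbb E\,j(R_{t_i-},a_i).\tag{4.2}$$

*Moreover,*

$$K(\{g,2g,\dots,ng\})\ge ne^{-H}\qquad\text{and}\qquad\mathbb E\,j(\xi,1)=H.\tag{4.3}$$

*Proof.* The first equality in (4.2) follows from the definition of $I$. By (2.1), the function $\mathbb ER_t\log R_t$ grows between shocks at rate $\mathbb ER_t=\sum_{t_i\le t}a_i$. Thus

$$\mathbb ER_{t_n}\log R_{t_n}=\sum_i\mathbb E\,j(R_{t_i-},a_i)+\sum_ia_i(t_n-t_i).$$

By a change of measure, the left side also equals

$$\sum_ia_i\mathbb E_{t_i}\log R_{t_n}=\sum_ia_i\big[\mathbb E_{t_i}\log Z_{t_i}(a)+t_n-t_i\big].$$

This proves (4.2).

Now take $t_i=ig$ and $a_i=1$, and let $\xi_k,\xi'_k$ be the sums of the first $k$ terms of $\xi,\xi'$. Under $\mathbb P_{t_i}$, the variable $Z_{t_i}(a)$ has the law of $1+\xi_{i-1}+\xi'_{n-i}$. The middle sum in (4.2) is therefore at most $nH$, which gives the first claim in (4.3).

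After division by $n$, that sum tends to $H$, by monotone convergence. Also, $R_{t_i-}$ has the law of $\xi_{i-1}$ under $\mathbb P_\infty$, and $j(\cdot,1)$ is increasing. Hence the last sum in (4.2), divided by $n$, tends to $\mathbb E\,j(\xi,1)$. ∎

### 4.1. A comparison functional

Let $\mathcal L$ be the class of Laplace transforms $v(x)=\mathbb Ee^{-xR}$ of variables $R\ge0$ with $\mathbb ER^{3/4}<\infty$. Define $Q_tv(x):=\mathbb E\,v(xL_t)$. Then $v_t=Q_tv$ belongs to $\mathcal L$ and solves

$$\partial_tv_t=x^2v_t'',\tag{4.4}$$

where primes denote derivatives in $x$. The Laplace transform of the statistic in Lemma 4.1 evolves by $Q$ between shocks, and is multiplied by $e^{-a_ix}$ at $t_i$.

The corresponding solution for periodic shocks is

$$u_0(x):=\mathbb Ee^{-x(1+\xi)},\qquad u_s:=Q_su_0,\quad 0\le s\le g.$$

Multiplying $1+\xi$ by an independent copy of $L_g$ gives the law of $\xi$. So $u_g$ is the transform of $\xi$, and $u_0=e^{-x}u_g$. Put

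$$\rho_s:=u_su_{g-s},\qquad
\omega(s):=\int_0^\infty\rho_s\,(u_s'/u_s)^2\,dx,\qquad\beta:=\omega(g/2).$$

Then $\rho_s=\rho_{g-s}$, and $\rho_0$ is the transform of $1+\xi+\xi'$. For $v\in\mathcal L$, define

$$\Lambda_s(v):=\int_0^\infty(\rho_s\log v+1-v)\,\frac{dx}{x^2}.\tag{4.5}$$

Note that $\Lambda_s=\Lambda_{g-s}$.

**Lemma 4.2.** *The function $\omega$ is bounded, and the integrals (4.5) converge absolutely. If $v\in\mathcal L$ is the transform of $R$, then the following hold.*

*(a) For $0\le s\le s+t\le g$,*

$$\Lambda_{s+t}(Q_tv)-\Lambda_s(v)\ge-\int_s^{s+t}\omega,$$

*with equality if $v=u_s$.*

*(b) For $t\ge0$, $\ \Lambda_{g/2}(Q_tv)-\Lambda_{g/2}(v)\ge-\beta t$.*

*(c) For $s\ne g/2$, $\ \omega(s)+\omega(g-s)>2\beta$.*

*(d) For $a\ge0$, $\ \Lambda_0(e^{-ax}v)-\Lambda_0(v)=a(H+1)-\mathbb E\,j(R,a)$.*

*(e) $\Lambda_0(v)\le A:=\Lambda_0(\rho_0)<\infty$.*

*Proof.* We begin with estimates for $v_t=Q_tv$, all uniform for $t$ in bounded intervals. The functions $1-e^{-y}$, $ye^{-y}$ and $y^2e^{-y}$ are $O(y^{3/4})$ on $[0,\infty)$. Also, $v_t(1)\ge v(1)>0$ by Jensen's inequality. Hence

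$$1-v_t,\quad|\log v_t|,\quad x|v_t'|,\quad x^2v_t''\quad\text{are all }O(x^{3/4})\text{ on }(0,1].\tag{4.6}$$

On $[1,\infty)$ we have $|v_t'|\le1/x$. Log-convexity shows that $|v_t'/v_t|$ is bounded there, so $|\log v_t|=O(x)$.

These estimates apply in particular to $u_s$. In addition, $u_s$, $u_s'$ and $u_s''$ decay faster than any power of $x$, uniformly in $s$. Indeed, $u_s$ is the transform of a variable at least as large as $L_s$, and each negative moment of $L_s$ is bounded for $s\le g$.

It follows that $\omega$ is bounded. Near zero,

$$\rho_s\log v+1-v=(\rho_s-1)\log v+(\log v+1-v)=O(x^{3/2}).$$

Thus (4.5) converges at both ends.

*Parts (a) and (b).* In (a), take $f=u_{s+t}$ and $h=u_{g-s-t}$. In (b), take $f=h=u_{g/2}$. In both cases $\rho=fh$ satisfies $\partial_t\rho=x^2(f'h-fh')'$. With $z=v_t'/v_t$, (4.4) gives

$$\begin{aligned}
x^{-2}\partial_t(\rho\log v_t+1-v_t)
&=(f'h-fh')'\log v_t+\rho(z'+z^2)-v_t''\\
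&=\big[(f'h-fh')\log v_t+(\rho-v_t)z\big]'+\rho\Big(z-\frac{f'}f\Big)^2-\rho\Big(\frac{f'}f\Big)^2.
\end{aligned}$$

The expression in square brackets is $O(x^{1/2})$ at zero and tends to zero at infinity, uniformly for bounded $t$. The last two terms are $O(x^{-1/2})$ at zero and decay rapidly at infinity.

Integrate over time and over $x\in[\epsilon,1/\epsilon]$, and let $\epsilon\to0$. Dropping the nonnegative term $\rho(z-f'/f)^2$ gives (a) and (b). In (a), this term vanishes if $v=u_s$.

*Part (c).* By (4.4),

$$\partial_s(u_s'u_{g-s}')=\big[x^2(u_s''u_{g-s}'-u_s'u_{g-s}'')\big]'.$$

The boundary terms again vanish. Hence $\int_0^\infty u_s'u_{g-s}'\,dx$ does not depend on $s$, and it equals its value $\beta$ at $s=g/2$. Therefore

$$\omega(s)+\omega(g-s)-2\beta=\int_0^\infty\rho_s\Big(\frac{u_s'}{u_s}-\frac{u_{g-s}'}{u_{g-s}}\Big)^2dx.$$

If the right side is zero, then $u_s=u_{g-s}$, since both equal one at $x=0$. As $\partial_su_s=x^2u_s''>0$ for $x>0$, this forces $s=g/2$.

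*Part (d).* Fubini's theorem and Frullani's integral give

$$\Lambda_0(e^{-ax}v)-\Lambda_0(v)
=\int_0^a\!\!\int_0^\infty\big(e^{-yx}v(x)-\rho_0(x)\big)\frac{dx}x\,dy
=\int_0^a\big[H-\mathbb E\log(R+y)\big]dy.$$

Now use $\int_0^a\log(R+y)\,dy=j(R,a)-a$.

*Part (e).* We have $\rho_0\in\mathcal L$, and the function $y\mapsto\rho\log y-y$ is largest at $y=\rho$. ∎

### 4.2. The extremal inequality

Define

$$\Delta(y):=\int_{y/2}^{g/2}\big[\omega(s)+\omega(g-s)-2\beta\big]ds\quad\text{for }0\le y<g,$$

and $\Delta(y):=0$ for $y\ge g$. This function is bounded, and by Lemma 4.2(c) it is strictly positive on $[0,g)$. Put

$$\varphi(y):=1+\beta(y-g)-\Delta(y).$$

**Lemma 4.3.** *We have $0<\beta g<1$. For all $v\in\mathcal L$ and $y\ge0$,*

$$\Lambda_0(Q_yv)-\Lambda_0(v)\ge-\varphi(y).$$

*Proof.* The equality case of Lemma 4.2(a), followed by part (d) and (4.3), gives

$$\int_0^g\omega=\Lambda_0(u_0)-\Lambda_0(u_g)=H+1-\mathbb E\,j(\xi,1)=1.$$

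We now fit the family $(\Lambda_s)_{0\le s\le g}$ into a gap of length $y$, either by pausing at its midpoint or by removing its middle part.

Suppose that $y\ge g$. Apply Lemma 4.2(a) from $0$ to $g/2$, then part (b) for a time $y-g$, and then part (a) from $g/2$ to $g$. Since $\Lambda_g=\Lambda_0$, the total decrease is at most $1+\beta(y-g)=\varphi(y)$.

Suppose that $y<g$. Apply part (a) from $0$ to $y/2$ and then from $g-y/2$ to $g$. The two pieces join because $\Lambda_{y/2}=\Lambda_{g-y/2}$. The total decrease is at most

$$\int_0^{y/2}\omega+\int_{g-y/2}^g\omega=1-\int_{y/2}^{g/2}\big[\omega(s)+\omega(g-s)\big]ds=\varphi(y).$$

Taking $y=0$ in this identity gives $1-\beta g=\Delta(0)>0$. Clearly $\beta>0$. ∎

**Theorem 4.1.** *For every $g>0$ and all $t_1<\dots<t_n$, with gaps $g_i=t_{i+1}-t_i$,*

$$K(\{t_1,\dots,t_n\})\le e^{-H(g)}\Big(A+\sum_{i=1}^{n-1}\big[1+\beta(g_i-g)-\Delta(g_i)\big]\Big),\tag{4.7}$$

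*where $A$, $\beta$ and $\Delta$ depend only on $g$. In particular, $n$ shocks with mean gap $g$ have $K\le(n-1+A)e^{-H(g)}$, while $n$ shocks with all gaps equal to $g$ have $K\ge ne^{-H(g)}$.*

*Proof.* Take any distribution $q$, any $M>0$, and $R_t$ as in Lemma 4.1. Follow the value of $\Lambda_0$ at the Laplace transform of $R_t$.

Before $t_1$, the transform is identically one and the value is zero. Its change at a shock is given by Lemma 4.2(d), and its decrease over a gap is bounded by Lemma 4.3. After the last shock it is at most $A$. Using (4.2), we obtain

$$M(H+1)-M\log M+MI(q)-\sum_{i<n}\varphi(g_i)\le A.$$

With $M=e^{H+I(q)}$, this reads $e^{H+I(q)}\le A+\sum_{i<n}\varphi(g_i)$. Maximizing over $q$ proves (4.7). The bound for equal gaps is (4.3). ∎

For $\lambda>0$, put

$$\kappa^*(\lambda):=\lambda e^{-H(1/\lambda)}.$$

Below, a *stationary ergodic shock process of rate $\lambda$* is the restriction to $(0,\infty)$ of a simple stationary ergodic point process with intensity $\lambda\in(0,\infty)$, independent of $W$. It is *periodic* if all its gaps equal $1/\lambda$.

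**Corollary 4.1.**

*(a) If $\limsup N_t/t\le\lambda$, then $\limsup K_S(t)/t\le\kappa^*(\lambda)$. For equally spaced shocks of rate $\lambda$, $K_S(t)/t\to\kappa^*(\lambda)$.*

*(b) For a stationary ergodic shock process of rate $\lambda$, almost surely*

$$\frac{K_S(t)}t\to\kappa:=\inf_{n\ge1}\frac{\mathbb EK_S(n)}n\in(0,\kappa^*(\lambda)].$$

*Moreover, $\kappa=\kappa^*(\lambda)$ if and only if the process is periodic.*

*Proof.* Take $g=1/\lambda$. By (4.7),

$$K_S(t)\le e^{-H}\Big(A+(1-\beta g)N_t+\beta t-\sum_{i<N_t}\Delta(T_{i+1}-T_i)\Big).\tag{4.8}$$

Since $1-\beta g>0$, this and (4.3) give (a).

In (b), the array $K(S\cap(s,t])$ is stationary and subadditive, and it is bounded by $6(t-s+1)$. Kingman's theorem [9] and monotonicity show that $K_S(t)/t$ converges almost surely, to a limit with mean $\kappa$. The limit is shift invariant, so it equals $\kappa$. Lemma 2.1(d) with $r=1$ gives

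$$\kappa\ge\tfrac12\tanh(1/8)\,\mathbb P\{N_1\ge1\}>0.$$

Let $G$ be a typical gap under the Palm distribution, so that $\mathbb EG=g$. The ergodic theorem and (4.8) give

$$\kappa\le\kappa^*(\lambda)\big(1-\mathbb E\Delta(G)\big).$$

Unless $G=g$ almost surely, we have $\mathbb P\{G<g\}>0$, and hence $\mathbb E\Delta(G)>0$. The periodic case follows from (a). ∎

## 5. Variational formulations

### 5.1. A constraint on the mean time to a false alarm

Define

$$D^*_S(\gamma):=\inf\{D_S(\tau):\mathbb E_\infty\tau\ge\gamma\}.$$

For random shocks, both quantities on the right are conditional on $S$.

**Theorem 5.1.** *Let $\gamma\to\infty$.*

*(a) If $K_S(t)/t\to\kappa\in(0,\infty)$, then*

$$D^*_S(\gamma)=\log(\kappa\gamma)+o(1),$$

*and the causal rules $\tau_d$ attain this value up to $o(1)$. This applies to almost every realization of a stationary ergodic shock process of rate $\lambda$. Among these processes, the constant term $\log\kappa$ is largest exactly for the periodic one.*

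*(b) Fix $\lambda>0$ and $c\ge0$. There is a value*

$$d=\log(\lambda\gamma)-H(1/\lambda)+o(1),$$

*depending only on $\lambda$, $c$ and $\gamma$, with the following property. For every random shock set independent of $W$ with $\mathbb EN_t\le\lambda t+c$ for all $t$, the rule $\tau_d$ has delay at most $d$, and its mean time to a false alarm, averaged over the shocks, is at least $\gamma$. No rule can improve this guarantee by more than $o(1)$.*

*Proof.* (a) The assumption implies that

$$\int_0^\infty e^{-xK_S(t)}\,dt\sim\frac1{\kappa x}\qquad\text{as }x\downarrow0.$$

Integrating Theorem 3.1(a) gives $\mathbb E_\infty\tau_d\ge(1-o(1))e^d/\kappa$. Integrating Theorem 3.1(b) shows that every rule with delay at most $d$ has

$$\mathbb E_\infty\tau\le d^3+(1+o(1))e^d/\kappa.$$

Apply these bounds with $d=\log(\kappa\gamma)\pm\eta$, where $\eta>0$ is arbitrary. The remaining claims follow from Corollary 4.1.

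(b) By (4.8), $\mathbb EK_S(t)\le\kappa^*(\lambda)t+A+c$. Put $x=(1+\varepsilon_d)e^{-d}$. By Theorem 3.1(a) and Jensen's inequality, the averaged mean time to a false alarm is at least

$$\frac{e^{-x(A+c)}}{x\,\kappa^*(\lambda)}.$$

This gives the stated value of $d$. The set $\{1/\lambda,2/\lambda,\dots\}$ belongs to the class, so (a) shows that the value cannot be improved. ∎

**Remark 5.1.** The proof of (a) also applies to nonstationary growth. For example, let $T_n=n^a$ with $a>1$. The gaps tend to infinity, so Lemma 2.1(c) gives $K_S(t)\sim N_t\sim t^{1/a}$. Consequently,

$$D^*_S(\gamma)=a^{-1}\log\big(\gamma/\Gamma(1+a)\big)+o(1).$$

**Remark 5.2.** The classical constant in (1.1) is recovered for dense shocks. As $g\to0$, the sum $g(1+\xi)$ tends to $\int_0^\infty L_t\,dt$. By Dufresne's identity [5], this integral is the reciprocal of a standard exponential variable $E$. For $g\le1$, the sum lies between $\min_{[0,1]}L$ and $2\sum_{k\ge0}\max_{[k,k+1]}L$, and both bounds have integrable logarithms. With $E'$ an independent copy of $E$, dominated convergence gives

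$$H(g)+\log g\to\mathbb E\log(1/E+1/E')=1+C_E.$$

Thus $\kappa^*(\lambda)\to e^{-1-C_E}$ as $\lambda\to\infty$.

### 5.2. A constraint on the false alarm probability

We now use the prior of [14], with no atom at zero:

$$\mathbb P\{\Theta=T_n\mid S\}=p(1-p)^{n-1},\qquad n\ge1.$$

Let $V(p,\alpha)$ be the infimum of $\mathbb E(\tau-\Theta)^+$ over causal, possibly randomized, rules with $\mathbb P\{\tau<\Theta\}\le\alpha$. Here probabilities are also averaged over the shocks.

**Theorem 5.2.** *Fix $\alpha\in(0,1)$ and $\lambda>0$, and let $p\to0$. For the shocks $T_n=n/\lambda$,*

$$V(p,\alpha)=(1-\alpha)\log\frac{(1-\alpha)\kappa^*(\lambda)}{\alpha\lambda p}+o(1).\tag{5.1}$$

*For a stationary ergodic shock process of rate $\lambda$, with $\kappa$ as in Corollary 4.1,*

$$V(p,\alpha)\le(1-\alpha)\log\frac{(1-\alpha)\kappa}{\alpha\lambda p}+o(1).\tag{5.2}$$

*Thus, for each such process that is not periodic, including the Poisson process, the optimal delay is eventually smaller than for periodic shocks by at least a positive constant.*

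*Proof.* In both settings $K_S(T_n)/n\to\kappa/\lambda$ almost surely, with $\kappa=\kappa^*(\lambda)$ in the first. Fix $\eta>0$ and take

$$d=\log\frac{(1-\alpha)\kappa}{\alpha\lambda p}+\eta.$$

Then $e^{-d}K_S(\Theta)$ converges in law to an exponential variable with mean $e^{-\eta}\alpha/(1-\alpha)$. By Theorem 3.1(a),

$$\liminf_{p\to0}\mathbb P\{\tau_d\ge\Theta\}\ge\Big(1+\frac{e^{-\eta}\alpha}{1-\alpha}\Big)^{-1}>1-\alpha.$$

For small $p$, randomize between $\tau_d$ and stopping at time zero so that the resulting rule $\tau$ has $\mathbb P\{\tau\ge\Theta\}=1-\alpha$. Since $D_S(\tau)\le d$ for every $S$, we have $\mathbb E(\tau-\Theta)^+\le(1-\alpha)d$.

As $\eta$ is arbitrary, this proves (5.2) and the upper bound in (5.1). The lower bound is proved in the Appendix. The last assertion follows from Corollary 4.1(b). ∎

## Appendix: Proof of the lower bound in (5.1)

Put $g=1/\lambda$, $\pi_i=p(1-p)^{i-1}$ and $\varrho=-\log(1-p)$. Let $\tau$ satisfy $\mathbb P\{\tau<\Theta\}\le\alpha$ and $D:=\mathbb E(\tau-\Theta)^+<\infty$. Write $s=\mathbb P\{\tau\ge\Theta\}\ge1-\alpha$.

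The posterior odds of a change by time $t$ are

$$\Phi_t=(1-p)^{-N_t}\sum_{j\le N_t}\pi_j\frac{L_t}{L_{jg}}.$$

A change of measure gives

$$\mathbb E[1/\Phi_\tau;\tau\ge\Theta]=\mathbb E_\infty\big[(1-p)^{N_\tau};g\le\tau<\infty\big]\le\mathbb P\{\tau<\Theta\}\le\alpha.$$

By Jensen's inequality,

$$\mathbb E[\log\Phi_\tau;\tau\ge\Theta]\ge s\log(s/\alpha).\tag{A.1}$$

Extend $X$ to negative times by an independent Wiener process. For fixed $\eta\in(0,g/2)$, set

$$Z_i^\eta:=\sum_{j\in\mathbb Z}e^{\eta|j-i|}\frac{L_{ig}}{L_{jg}},\qquad
H_\eta:=\mathbb E_{ig}\log Z_i^\eta.$$

We have $Z_i^\eta\ge1$, and (2.1) gives $\mathbb E_{ig}(Z_i^\eta)^{1/2}<\infty$. Thus $H_\eta$ is finite, does not depend on $i$, and decreases to $H(g)$ as $\eta\downarrow0$.

Suppose that $\varrho\le\eta$. On $\{\Theta=ig\le\tau\}$ we have $N_\tau-i\le(\tau-\Theta)/g$, and hence

$$\log\Phi_\tau\le\log p+\varrho+\frac\varrho g(\tau-\Theta)+\log\frac{L_\tau}{L_\Theta}+\log Z_i^\eta.\tag{A.2}$$

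To average the last term, let $h_i=\mathbb E_{ig}[\log Z_i^\eta\mid X_t,\ t\le ig]$. This is a fixed function of the increments before $ig$. Under $\mathbb P_\infty$, the sequence $(h_i)$ is therefore stationary and ergodic, with mean $H_\eta$. Put

$$M_k:=\max_{n\le k}\Big|\sum_{i=1}^n(h_i-H_\eta)\Big|.$$

By the ergodic theorem, $M_k/k\to0$ almost surely. The convergence also holds in $L^1$, because $M_k/k$ is bounded by the uniformly integrable averages of $|h_i-H_\eta|$.

The indices $i$ with $ig\le\tau$ form an initial segment, and $\pi_i=\sum_{k\ge i}p^2(1-p)^{k-1}$. Consequently,

$$\sum_i\pi_i\,\mathbb E_{ig}[\log Z_i^\eta;\tau\ge ig]
=\mathbb E_\infty\sum_{ig\le\tau}\pi_ih_i
\le sH_\eta+\sum_kp^2(1-p)^{k-1}\mathbb E_\infty M_k=sH_\eta+o(1),$$

uniformly in $\tau$.

Wald's identity gives $\mathbb E[\log(L_\tau/L_\Theta);\tau\ge\Theta]=D$. Combining this with (A.1) and (A.2), we obtain, for small $p$,

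$$(1+\varrho/g)D\ge s\Big[\log\frac s{\alpha p}-H_\eta\Big]-o(1)
\ge(1-\alpha)\Big[\log\frac{1-\alpha}{\alpha p}-H_\eta\Big]-o(1).$$

Since $\varrho\log(1/p)\to0$, dividing by $1+\varrho/g$ changes the right side by $o(1)$. Letting $p\to0$ and then $\eta\downarrow0$ completes the proof. ∎
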